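# The Minimax Rate of Global Balancing for Stable Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlations among features often change between training and deployment. Global balancing addresses this by reweighting the training sample so that every feature is balanced against all the others. Kuang, Xiong, Cui, Athey and Li proved that, under overlap, the balancing loss can be driven to zero when the number of features $p$ is fixed and the sample size $n$ tends to infinity. We determine the optimal finite-sample form of this theorem. If all conditional log-odds are at most $\lambda$ in absolute value, then the smallest attainable loss has worst-case order
$$\frac{p^2}{\log n}\,\min\Big\{\lambda^4,\ \lambda,\ \log\Big(e+\frac{p}{\log n}\Big)\Big\},$$
up to absolute constants. This holds from a sample size that does not depend on $p$ until $\log n$ is of order $p\min\{\lambda^2,1\}$, beyond which exact balance is possible. The lower bound covers all nonnegative, data-dependent weights. We also give a polynomial-time algorithm that attains the optimal order in $n$ and $p$ at every fixed level of overlap.

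## 1 Introduction

A model fitted in one environment is often used in another, where the features are correlated differently. Kuang et al. (2018) proposed *global balancing* as a protection against such changes. Each binary feature is viewed in turn as a treatment, and one vector of sample weights is chosen to balance the remaining features for all these treatments at once.

Their main theorem says that, under overlap and for fixed $p$, inverse-probability weights make the balancing loss tend to zero almost surely. It gives no rate. Their accompanying result on exact balance requires all $2^p$ feature vectors to be observed, and their formula for the maximum imbalance is trivial unless more than half are observed. These results do not explain what reweighting can achieve when $n\ll2^p$, which is the regime in which the method is used.

We answer this question using only a quantitative form of the same overlap assumption. The average imbalance tends to zero *uniformly in $p$*, even when $p\gg n$. The convergence is logarithmic, however, and no weights do better in the worst case.

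Our contributions are the following.

- We prove matching upper and lower bounds on the optimal loss, jointly in $n$, $p$ and the overlap level.
- We determine the order of the worst-case exponent in the sample size needed for exact balance.
- We determine, at fixed overlap, how much spurious association between noisy features and outcomes survives the best outcome-free weights.
- We compute weights with the optimal order in $n$ and $p$ from the data alone, in $O(np^2\log n)$ operations, although the loss is not convex.

Section 2 discusses earlier work, and Section 3 sets up the problem and constructs the weights. Section 4 contains the main theorem. Section 5 presents the algorithm, and Section 6 concludes. Supporting proofs are in the appendices.

## 2 Related Work

Three lines of research bear on our results: stable learning, exact balancing, and correlation rounding.

*Stable learning.* Kuang et al. (2020) and Shen et al. (2020) developed decorrelating weights for regression, again with large-sample existence results. Xu et al. (2022) gave finite-sample bounds for weighted regression coefficients, assuming that an independence-inducing weight function has been estimated accurately. Yu et al. (2023) observed that full decorrelation is difficult in finite samples. These works do not determine how small the balancing loss can be made.

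*Exact balancing and overlap.* Austrin and Håstad (2011) showed that order $p^2$ uniform random points are necessary and sufficient to support a balanced pairwise independent distribution. Hayakawa et al. (2022) gave related bounds for random cubature under product measures. In those settings the features are already independent in the population. D'Amour et al. (2021) bounded the unweighted imbalance under strict overlap in terms of the operator norm of a covariance matrix. We use that idea for small $\lambda$, after choosing weights that make the operator norm small.

*Correlation rounding.* This is the closest work mathematically. Conditioning on $K$ coordinates reduces the average squared covariance to $O(1/K)$ (Montanari, 2008; Raghavendra and Tan, 2012), and Jain et al. (2018) proved this tight for conditioning. Eldan (2018) obtained the same trade-off with exponential tilts of entropy cost $K$. Reweighting to increase the norm of a mean appears in Barak et al. (2017), and decomposition into concentrated measures appears in Austin (2018). Our tilt belongs to this circle of ideas, and its key property is a form of the entropic stability of Chen and Eldan (2022).

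The factor $1/\log n$ in our upper bound is the counterpart of that known trade-off. The balancing loss, however, divides covariances by variances. A direct conversion of covariance bounds therefore loses a power of the inverse overlap, whereas we show that the true cost is at most logarithmic. Moreover, lower bounds for conditioning do not apply to arbitrary weights chosen after seeing the sample. To our knowledge, neither the sharp upper bound nor a matching lower bound was known.

## 3 Problem and Our Weights

### 3.1 Problem Formulation

We code the features as signs. Let $p\ge2$, and let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on $\{-1,1\}^p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Overlap).** For some $\eta\in(0,1/2)$ and all $j$, $\ \eta\le P(x_j=1\mid x_{-j})\le1-\eta$.

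The cube is finite, so every distribution allowed by Kuang et al. (2018) satisfies this for some $\eta$. With $\lambda$ as in Table 1, the assumption says that $P$ is positive and that flipping one coordinate changes $\log P$ by at most $\lambda$.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\lambda$ | $\log((1-\eta)/\eta)$ |
| $a$ | $\min\{\lambda,1\}$ |
| $\rho$ | $\min\{\lambda^4,\ \lambda,\ \log(e+p/\log n)\}$, so that $\rho\ge a^4$ |
| $\mu(Q)$ | mean vector of a distribution $Q$ |
| $Q^{j,\sigma}$ | $Q$ conditioned on $x_j=\sigma$ |
| $\theta_j(Q)$ | $\min_{\sigma=\pm1}Q(x_j=\sigma)$ |
| $\chi(Q)$ | $\sum_xQ(x)^2/P(x)$, the second moment of the weight $Q/P$ |

For $j\ne l$, define
$$\Delta_{jl}(Q)=Q^{j,+}(x_l=1)-Q^{j,-}(x_l=1),\qquad L_j(Q)=\sum_{l\ne j}\Delta_{jl}(Q)^2,\qquad L(Q)=\sum_jL_j(Q).$$
For weights $W\in[0,\infty)^n$, let $Q_W\propto\sum_iW_i\delta_{X_i}$ and $L(W)=L(Q_W)$. This is exactly the global balancing regularizer of Kuang et al. If either group $\{x_j=\sigma\}$ has zero weight, we give $\Delta_{jl}$ its worst value, $1$.

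**Problem 1 (Optimal Global Balancing).** **Given** $n$, $p$ and $\eta$, **determine** the worst-case size of $L_n^*=\inf_{W\ge0}L(W)$ over all $P$ satisfying Assumption 1.

We will use three elementary facts. If $\theta_j(Q)>0$, then
$$\Delta_{jl}(Q)=\frac{\mu_l(Q^{j,+})-\mu_l(Q^{j,-})}{2}=\frac{\operatorname{Cov}_Q(x_j,x_l)}{\operatorname{Var}_Q(x_j)}.\tag{1}$$
Hence, for every $v\in\mathbb R^p$,
$$L_j(Q)\le\max_\sigma|\mu(Q^{j,\sigma})-v|^2.\tag{2}$$
Finally, for any function $f$,
$$\sum_l\operatorname{Cov}_Q(f,x_l)^2\le\|\operatorname{Cov}_Q(x)\|\operatorname{Var}_Q(f).\tag{3}$$
To see (3), put $h=\operatorname{Cov}_Q(f,x)$ and apply Cauchy–Schwarz to $|h|^2=\operatorname{Cov}_Q(f,\langle h,x\rangle)$.

### 3.2 The Weights

A *face* $F$ of the cube is obtained by fixing the coordinates in some set $T$. For $0<\beta\le1/2$ and $v\in\mathbb R^p$, let
$$J(F,v)=\log\mathbb E_P\big[\mathbf 1_F(x)e^{\beta\langle v,x\rangle}\big]-\frac\beta2|v|^2+\beta|T|.$$
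In the *plain version*, $F$ is the whole cube and we maximize over $v$. In the *face version*, we maximize over both $F$ and $v$. A maximizer exists because $J\to-\infty$ as $|v|\to\infty$. Given a maximizer, set
$$\nu(x)\propto\mathbf 1_F(x)\,e^{\beta\langle v,x\rangle}P(x).$$

Since $|x|^2=p$, the plain version weights the data by a Gaussian kernel centered at the highest mode of a smoothed copy of $P$. The reward $\beta|T|$ in the face version fixes any feature that would otherwise be nearly constant.

## 4 Theoretical Analysis

We first state the main theorem, then prove its three parts, and finally apply it to stable prediction.

### 4.1 Analysis on Global Balancing

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $p\ge2$, $\eta\in(0,1/2)$ and $n\ge(\eta a)^{-40}$.*

*(a) Every $P$ satisfying Assumption 1 has*
$$\mathbb E L_n^*\le C\,\frac{\rho\,p^2}{\log n}.$$

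*(b) If $\log n\le c\,a^2p$, then some $P$ satisfying Assumption 1 has*
$$\Pr\Big(L_n^*\ge c\,\frac{\rho\,p^2}{\log n}\Big)\ge1-\frac1n.$$

*(c) If $\log n\ge40a^2p$, then for every $P$ satisfying Assumption 1, with probability at least $1-n^{-1/2}$, some $W\ge0$ has $L(W)=0$.*

Exact balance persists when observations are added. For fixed $p$, part (c) therefore gives $L_n^*=0$ for all large $n$ almost surely, which recovers the existence theorem of Kuang et al.

Parts (a) and (b) identify three regimes for the average squared imbalance $L_n^*/p^2$:

- For $\eta\ge1/4$, its order is $(1-2\eta)^4/\log n$.
- For $(\log n)/p\le\eta\le1/4$, its order is $\log(1/\eta)/\log n$.
- For smaller $\eta$, it saturates at $\log(p/\log n)/\log n$.

We will use that the hypothesis on $n$ makes each of $2$, $1/\eta$ and $1/a$ at most $n^{1/40}$.

### 4.2 Analysis on Upper Bound

**Lemma 2.** *Both versions of $\nu$ satisfy (i)–(iii), and the face version also satisfies (iv).*

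*(i) $\|\operatorname{Cov}_\nu(x)\|\le1/\beta$, and $L_j(\nu)\le(2/\beta)\log(1/\theta_j(\nu))$ for $j\notin T$.*

*(ii) $\chi(\nu)\le\exp(\beta|v|^2+\beta|T|)$.*

*(iii) For $j\notin T$, we have $|v_j|\le a$ and $\theta_j(\nu)\ge\eta/e$. The log-odds of $x_j$ given $x_{-j}$ under $\nu$ are at most $\lambda+a$ in absolute value.*

*(iv) $\theta_j(\nu)\ge\beta/2$ for $j\notin T$.*

**Proof.** See Appendix A. ∎

**Lemma 3.** *Suppose that $\theta_j(Q)>0$ and $\chi(Q^{j,\sigma})\le M$ for all $j,\sigma$. Then the weights $W_i=Q(X_i)/P(X_i)$ satisfy $\mathbb EL(W)\le3L(Q)+32p^2M/n$.*

**Proof.** See Appendix B. ∎

Together, the lemmas give a trade-off between balance and the variance of the weights.

**Theorem 4.** *Under Assumption 1, for each $0<K\le a^2p$ there is a distribution $Q$ with $\chi(Q)\le2e^K$ such that, for every $n$, the weights $W_i=Q(X_i)/P(X_i)$ satisfy*
$$\mathbb EL(W)\le\frac{36p^2}{K}\min\Big\{\lambda^4,\ \lambda,\ \log\frac{4p}K\Big\}+\frac{256\,p^2e^K}{\eta^2n}.$$

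**Proof.** Set $\beta=K/(2a^2p)$. By Lemma 3, it suffices to find $Q$ with all $\theta_j(Q)>0$ and
$$L(Q)\le\frac{12p^2}K\min\Big\{\lambda^4,\lambda,\log\frac{4p}K\Big\},\qquad\chi(Q)\le2e^K,\qquad\chi(Q^{j,\sigma})\le\frac{8e^K}{\eta^2}.\tag{4}$$

*Case 1: the minimum is $\lambda^4$ or $\lambda$.* Take $Q=\nu$ in the plain version. Lemma 2(ii) and (iii) give $\chi(\nu)\le e^K$ and
$$\chi(\nu^{j,\sigma})\le\chi(\nu)/\theta_j(\nu)^2\le e^{K+2}/\eta^2<8e^K/\eta^2.\tag{5}$$
If $\lambda\ge1$, then $\log(e/\eta)\le3\lambda$, so Lemma 2(i) gives $L_j(\nu)\le6\lambda/\beta=12\lambda p/K$.

If $\lambda<1$, let $f_j=\mathbb E_\nu[x_j\mid x_{-j}]$. Lemma 2(iii) gives $|f_j|\le\tanh\lambda$. Hence $\operatorname{Var}_\nu f_j\le\lambda^2$ and $(\operatorname{Var}_\nu x_j)^{-2}\le\cosh^4(1)<6$. For $l\ne j$ we have $\operatorname{Cov}_\nu(x_j,x_l)=\operatorname{Cov}_\nu(f_j,x_l)$. Thus (1) and (3) give $L_j(\nu)\le6\lambda^2/\beta=12\lambda^4p/K$.

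*Case 2: the minimum is $\log(4p/K)$.* Here $\lambda\ge\log4>1$, so $a=1$. Take the face version. Then $\chi(\nu)\le e^{2\beta p}=e^K$. For $j\notin T$, inequality (5) holds, and Lemma 2(i) and (iv) give
$$L_j(\nu)\le\frac{4p}K\log\frac{4p}K.$$

It remains to repair the fixed coordinates. For $j\in T$, let $\nu_j$ be the image of $\nu$ under flipping coordinate $j$. Overlap gives $\chi(\nu_j)\le e^\lambda\chi(\nu)\le e^K/\eta$. Let
$$Q_\varepsilon\propto\nu+\varepsilon\sum_{j\in T}\nu_j,$$
and let $\varepsilon\downarrow0$. For $j\notin T$, $Q_\varepsilon^{j,\sigma}\to\nu^{j,\sigma}$. For $j\in T$, one conditional distribution equals $\nu_j$ and the other tends to $\nu$. These two measures give $x_{-j}$ the same law, so $L_j(Q_\varepsilon)\to0$. By continuity, $Q_\varepsilon$ satisfies (4) for small $\varepsilon>0$. ∎

**Proof of Theorem 1(a).** If $\log n\le40a^2p$, apply Theorem 4 with $K=(\log n)/40$. This gives
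$$\mathbb EL_n^*\le C\rho p^2/\log n+256p^2n^{-1/2}.$$
Otherwise part (c), proved independently in Section 4.4, gives $\mathbb EL_n^*\le p^2n^{-1/2}$. Since $\rho\ge a^4\ge n^{-1/10}$, we have $n^{-1/2}\le C\rho/\log n$. ∎

### 4.3 Analysis on Lower Bound

Throughout this subsection, assume the hypotheses of Theorem 1(b), and put
$$\kappa=1-2\eta,\qquad k=\lceil32\log n\rceil,\qquad b=\lfloor p/(2k)\rfloor.$$
We have $\kappa=\tanh(\lambda/2)\ge a/3$. Taking $c$ small therefore ensures that $b\ge p/(4k)$ and $\kappa^2b\ge6400$.

Choose disjoint blocks $B_1,\dots,B_k$ of $b$ features each. Call the remaining $q\ge p/2$ features *outer*. Draw a hidden vector $z$ uniformly from $\{-1,1\}^k$, and independent signs $\xi_j$ with $\Pr(\xi_j=-1)=\eta$. Set
$$x_j=z_r\xi_j\quad(j\in B_r),\qquad x_j=\varphi_j(z)\xi_j\quad(j\text{ outer}),\tag{6}$$
where the $\varphi_j$ are sign-valued functions. Given $z$ and $x_{-j}$, the probability that $x_j=1$ is $\eta$ or $1-\eta$. Averaging over $z$ shows that Assumption 1 holds for any choice of the $\varphi_j$.

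Let $z_i$ be the hidden vector of observation $i$. Define $u_i\in\mathbb R^k$ by $u_{ir}=(\kappa b)^{-1}\sum_{j\in B_r}X_{ij}$.

**Lemma 5.** *With probability at least $1-n^{-2}$,*
$$|u_i-z_i|\le\sqrt k/40\quad\text{and}\quad\langle z_i,z_{i'}\rangle\le k/2\qquad\text{for all }i\ne i'.\tag{7}$$

**Proof.** See Appendix C. ∎

The blocks alone force the factor $1/\log n$.

**Proposition 6.** *On the event (7), every $W\ge0$ satisfies*
$$L(W)\ge\frac{\kappa^4p^2}{1024k}\qquad\text{and}\qquad\max_{j\ne l}|\Delta_{jl}|\ge\frac{\kappa^2}8.$$

**Proof.** Write $\sum'$ for the sum over ordered pairs $j\ne l$ lying in a common block. There are fewer than $b^2k$ such pairs. By Cauchy–Schwarz and $b\ge p/(4k)$, both claims follow from
$$\sum\nolimits'|\Delta_{jl}|\ge\kappa^2b^2k/8.\tag{8}$$
If at most one weight is positive, every $\Delta_{jl}$ equals $1$ and (8) holds. Otherwise normalize $\sum_iW_i=1$, and let $S=\sum_{i<i'}W_iW_{i'}>0$.

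For $i\ne i'$, (7) gives $|z_i-z_{i'}|\ge\sqrt k$, and hence $|u_i-u_{i'}|^2\ge0.9k$. With $d=X_i-X_{i'}$,
$$\sum\nolimits'd_jd_l\ge\kappa^2b^2|u_i-u_{i'}|^2-4bk\ge\kappa^2b^2k/2.$$
Now use the identity
$$\operatorname{Cov}_{Q_W}(x_j,x_l)=\sum_{i<i'}W_iW_{i'}(X_{ij}-X_{i'j})(X_{il}-X_{i'l}).$$
It gives $\sum'\operatorname{Cov}_{Q_W}(x_j,x_l)\ge S\kappa^2b^2k/2$ and $\operatorname{Var}_{Q_W}(x_j)\le4S$. By (1), $|\Delta_{jl}|\ge\operatorname{Cov}_{Q_W}(x_j,x_l)/(4S)$, and this also holds when the variance is zero. Summing proves (8). ∎

For poor overlap we use the outer features. Each will indicate a rare half-space of the hidden vector, so that conditioning on it shifts the block means. The difficulty is to show that no weights can hide most of these half-spaces.

**Proposition 7.** *There is an absolute constant $R_0\ge4$ with the following property. If $R=\min\{1/\eta,\ p/\log n\}\ge R_0$, then the $\varphi_j$ can be chosen so that $L_n^*\ge c\,p^2\log R/\log n$ with probability at least $1-1/n$.*

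**Proof.** See Appendix D. ∎

**Proof of Theorem 1(b).** Since $\lambda\le\log(1/\eta)$, we have $\rho\le\min\{\lambda^4,\log(e+R)\}$. If $R\ge R_0$, then $\rho\le2\log R$, and Proposition 7 applies. Otherwise $\rho\le a^4\log(e+R_0)\le C\kappa^4$, and Lemma 5 and Proposition 6 apply. ∎

### 4.4 Analysis on Exact Balancing

Observing every feature vector can take order $\eta^{-p}$ samples, as independent features of bias $\eta$ show. Exact balance is possible exponentially sooner.

**Proposition 8.** *Under Assumption 1, for every $n$, the probability that no $W\ge0$ has $L(W)=0$ is at most*
$$\frac1n\min\Big\{20p^4e^{\lambda^2p/4},\ \frac{p^22^p}{\eta^2}\Big\}.$$

**Proof.** See Appendix E. ∎

**Proof of Theorem 1(c).** The hypotheses give $e^{a^2p}\le n^{1/40}$, $\ p\le a^{-2}(\log n)/40\le n^{3/40}$, and $20\le n^{5/40}$. If $\lambda\le1$, the first entry of the minimum is at most $n^{18/40}$. If $\lambda>1$, the second is at most $n^{9/40}$. ∎

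### 4.5 Analysis on Stable Prediction

Balancing is meant to remove the association between the outcome and the *noisy* features, those on which the conditional law of the outcome does not depend. For outcomes $Y\in[0,1]^n$, let $\tau_j(W,Y)$ be the difference between the weighted means of $Y$ in the groups $x_j=1$ and $x_j=-1$. Set $\tau_j=1$ if a group has zero weight.

**Proposition 9.** *Assume the hypotheses of Theorem 1(b). For every $P$ satisfying Assumption 1, there are weights not depending on $Y$ such that*
$$\mathbb E\sup_{Y\in[0,1]^n}\sum_j\tau_j(W,Y)^2\le\frac{Cp}{\eta^2\log n}.$$
*Conversely, for some such $P$, the following holds with probability at least $1-1/n$. For every $W$ there is a feature $l$ such that the outcome $Y=\mathbf 1\{x_l=1\}$, for which all other features are noisy, has $\sum_{j\ne l}\tau_j^2\ge c\rho p/\log n$.*

**Proof.** See Appendix F. ∎

At fixed overlap, the worst-case total squared spurious effect left by the best outcome-free weights is therefore of order $p/\log n$.

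## 5 Optimization and Discussion

### 5.1 Optimization

The weights in Theorem 4, like those in the original theorem, involve the unknown $P$. We now replace $P$ by the sample and global maximization by a local search. Let $\beta=(\log n)/(8p)$, and define
$$\hat J(v)=\log\Big(\frac1n\sum_ie^{\beta\langle v,X_i\rangle}\Big)-\frac\beta2|v|^2,\qquad W_i(v)=\frac{e^{\beta\langle v,X_i\rangle}}{\sum_{i'}e^{\beta\langle v,X_{i'}\rangle}}.$$

**Algorithm 1 (Conditional mean ascent).**

1. Start from $v=0$.
2. For each nonempty group $\{i:X_{ij}=\sigma\}$, compute its mean $v^{j,\sigma}$ under the weights $W(v)$.
3. If some $\hat J(v^{j,\sigma})\ge\hat J(v)+1$, replace $v$ by that vector and go to step 2.
4. Return $W(v)$.

### 5.2 Complexity Analysis

**Theorem 10.** *On every data set, Algorithm 1 stops within $1+(\log n)/16$ rounds of $O(np^2)$ arithmetic operations each, and $\max_iW_i\le n^{-15/16}$. Under Assumption 1, if $n\ge\eta^{-8}$ and $\log n\le4p$, then*
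$$\mathbb EL(W)\le C\,\frac{p^2\log(1/\eta)}{\log n}.$$

**Proof.** See Appendix G. ∎

The algorithm does not use $\eta$. In the range of Theorem 1(b), it is optimal up to an absolute constant whenever $(\log n)/p\le\eta\le1/4$. For any fixed $\eta$, it is optimal up to a constant depending on $\eta$. Its effective sample size $1/\sum_iW_i^2$ is at least $n^{15/16}$.

### 5.3 Scope

Theorem 1 is a worst-case statement, and particular distributions can be much easier to balance. It concerns the raw features, not the auto-encoder variant of Kuang et al., and it does not bound prediction risk. The constants are not optimized. We do not locate the transition to exact balance within the window $c\,a^2p\le\log n\le40a^2p$.

## 6 Conclusion

We have replaced the fixed-dimension limit theorem for global balancing by its minimax finite-sample form. Overlap alone makes the average imbalance vanish uniformly in the dimension, and efficiently computable weights achieve this. The logarithmic rate cannot be improved, so any faster guarantee for sample reweighting must use structure beyond overlap.

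## Appendix A. Proof of Lemma 2

For $h\in\mathbb R^p$, the inequality $J(F,v+h/\beta)\le J(F,v)$ reads
$$\log\mathbb E_\nu e^{\langle h,x-v\rangle}\le|h|^2/(2\beta).\tag{9}$$

(i) Expanding (9) at $h=0$ gives $\mu(\nu)=v$ and $\|\operatorname{Cov}_\nu(x)\|\le1/\beta$. For $j\notin T$, restrict the expectation in (9) to $\{x_j=\sigma\}$ and apply Jensen's inequality:
$$\log\nu(x_j=\sigma)+\langle h,\mu(\nu^{j,\sigma})-v\rangle\le|h|^2/(2\beta).$$
Choosing $h=\beta(\mu(\nu^{j,\sigma})-v)$ gives $|\mu(\nu^{j,\sigma})-v|^2\le(2/\beta)\log(1/\theta_j(\nu))$. Now apply (2).

(ii) Let $Z$ be the normalizing constant of $\nu$. The whole cube with $v=0$ has $J=0$, so $\log Z\ge\beta|v|^2/2-\beta|T|$. By (9) with $h=\beta v$,
$$\chi(\nu)=Z^{-1}\mathbb E_\nu e^{\beta\langle v,x\rangle}\le Z^{-1}e^{3\beta|v|^2/2}\le e^{\beta|v|^2+\beta|T|}.$$

(iii) The conditional log-odds under $\nu$ are at most $\lambda+2\beta|v_j|\le\lambda+|v_j|$ in absolute value. A sign with log-odds $s$ has mean $\tanh(s/2)$. Since $v_j=\mathbb E_\nu x_j$, we get $|v_j|\le(\lambda+|v_j|)/2$. Thus $|v_j|\le\lambda$, and also $|v_j|\le1$. The log-odds bound follows, and $\theta_j(\nu)\ge1/(1+e^{\lambda+1})\ge\eta/e$.

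(iv) For $F'=F\cap\{x_j=\sigma\}$,
$$0\ge J(F',v)-J(F,v)=\log\nu(x_j=\sigma)+\beta.$$
Hence $\nu(x_j=-\sigma)\ge1-e^{-\beta}\ge\beta/2$ for both signs $\sigma$. ∎

## Appendix B. Proof of Lemma 3

Let $Q'$ be a distribution with $\chi(Q')\le M$, let $g=Q'/P$, and let $f$ take values in $[0,1]$. Put
$$\bar g=\frac1n\sum_ig(X_i),\qquad\hat f=\frac{\sum_ig(X_i)f(X_i)}{\sum_ig(X_i)}.$$
When $\bar g\ge1/2$,
$$|\hat f-\mathbb E_{Q'}f|\le2\Big|\frac1n\sum_ig(X_i)\big(f(X_i)-\mathbb E_{Q'}f\big)\Big|.$$
The summands are centered, with second moment at most $M$. Together with Chebyshev's inequality for $\bar g$, this gives
$$\Pr(\bar g<1/2)\le\frac{4M}n,\qquad\mathbb E\big[(\hat f-\mathbb E_{Q'}f)^2;\ \bar g\ge1/2\big]\le\frac{4M}n.\tag{10}$$

Apply (10) with $f=\mathbf 1\{x_l=1\}$ and $Q'=Q^{j,\pm}$. The difference of the two estimates is $\Delta_{jl}(Q_W)$. If either $\bar g$ is below $1/2$, use $\Delta_{jl}^2\le1$. Otherwise use $(r+s+t)^2\le3(r^2+s^2+t^2)$. We obtain
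$$\mathbb E\Delta_{jl}(Q_W)^2\le8M/n+3\Delta_{jl}(Q)^2+24M/n.$$
Sum over $j\ne l$. ∎

## Appendix C. Proof of Lemma 5

Given $z_i$, the coordinates of $u_i-z_i$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $s^2=1/(\kappa^2b)\le1/6400$. Such a variable $\zeta$ satisfies $\mathbb Ee^{\zeta^2/(4s^2)}\le\sqrt2$. Hence
$$\Pr(|u_i-z_i|^2>4s^2k)\le2^{k/2}e^{-k}\le n^{-16}.$$
Hoeffding's inequality gives $\Pr(\langle z_i,z_{i'}\rangle>k/2)\le e^{-k/8}\le n^{-4}$. The total failure probability is at most $n^{-15}+n^{-2}/2\le n^{-2}$. ∎

## Appendix D. Proof of Proposition 7

Let $m=\lfloor R^{1/4}\rfloor$ and $t=\frac12\sqrt{\log m}$. By taking $R_0$ large, we may assume that $m$ and $t$ exceed any given absolute constant. We have
$$m\le n,\qquad\eta\le m^{-4},\qquad\kappa\ge\tfrac12,\qquad q\ge\tfrac12m^4\log n,\qquad q\ge k.$$
For each outer feature $j$, independently draw $g_j\sim N(0,I_k/k)$. Set $\varphi_j(z)=1$ exactly when $\langle g_j,z\rangle\ge t$.

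We bound the failure probability jointly over the $g_j$ and the sample. By Fubini's theorem, some fixed choice of the $g_j$ then satisfies the same bound. Below, *rows* are observations and *columns* are outer features.

**Step 1: properties of the sample.** Condition on the hidden vectors and the block features, and assume (7). The columns are then independent. Call the entry $(i,j)$ *corrupt* if $\xi_{ij}=-1$ or $|\langle g_j,u_i-z_i\rangle|>t/2$. We claim that each of the following fails with probability at most $n^{-2}$.

- **(A)** Every row has at most $qm^{-3}$ corrupt entries.
- **(B)** For every set $I$ of $m$ rows, at least $0.99q$ columns satisfy $\max_{i\in I}\langle g_j,z_i\rangle\ge t$.
- **(C)** For every $h\in\mathbb R^k$, $\ q^{-1}\sum_j\langle g_j,h\rangle^2\le9|h|^2/k$.

For (A), the Gaussian variable $\langle g_j,u_i-z_i\rangle$ has variance at most $1/1600$. An entry is therefore corrupt with probability at most $\eta+2e^{-200t^2}\le3m^{-4}$. The Chernoff bound $\Pr(\mathrm{Bin}(q,\pi)\ge s)\le(eq\pi/s)^s$, with a union bound over rows, gives failure probability at most
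$$n(3e/m)^{q/m^3}\le n^{1-m/2}\le n^{-2}.$$

For (B), the variables $\langle g_j,z_i\rangle$, $i\in I$, are standard Gaussians with correlations at most $1/2$. Slepian's inequality says that increasing the correlations of standard Gaussians increases the probability that their maximum is below a given level. Thus, for independent standard Gaussians $\gamma_0,\dots,\gamma_m$,
$$\Pr\Big(\max_{i\in I}\langle g_j,z_i\rangle<t\Big)\le\Pr\Big(\gamma_0+\max_{1\le i\le m}\gamma_i<\sqrt2\,t\Big).$$
The right side is at most $0.005$ for large $m$, because $\max_{i\le m}\gamma_i/\sqrt{2\log m}\to1$ in probability. Hoeffding's inequality and a union bound over $I$ give failure probability at most
$$n^me^{-q/20000}\le n^{m-m^4/40000}\le n^{-2}.$$

For (C), a $q\times k$ standard Gaussian matrix has norm at most $\sqrt q+\sqrt k+s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Take $s=\sqrt q$.

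So (7) and (A)–(C) hold together with probability at least $1-4n^{-2}\ge1-1/n$. The rest of the proof is deterministic.

**Step 2: a score for each entry.** Define
$$\psi_{ij}=\mathbf 1\{X_{ij}=1\}\big(\langle g_j,u_i\rangle-t/4\big).$$
At an entry that is not corrupt, $\psi_{ij}\ge t/4\ge1$ if $\langle g_j,z_i\rangle\ge t$, and $\psi_{ij}=0$ otherwise. The negative part $\psi_{ij}^-$ is thus supported on corrupt entries.

By (7) and (C), $q^{-1}\sum_j\langle g_j,u_i\rangle^2\le10$. Cauchy–Schwarz and (A) give, for every row $i$,
$$\frac1q\sum_j\psi^-_{ij}\le\sqrt{10}\,m^{-3/2}+\frac t4m^{-3}\le4m^{-3/2}.\tag{11}$$
Say that a set of rows *misses* column $j$ if none of its rows has $\psi_{ij}\ge1$. By (A) and (B), any $m$ rows miss at most a fraction $0.01+m^{-2}\le0.02$ of the columns.

**Step 3: arbitrary weights.** The case $W=0$ is trivial, so normalize $\sum_iW_i=1$ and order the rows so that $W_1\ge\dots\ge W_n$. For $1\le s\le\lfloor n/m\rfloor$, let $I_s=\{(s-1)m+1,\dots,sm\}$. Put
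$$H=\sum_sW_{sm},\qquad\bar u=\sum_iW_iu_i.$$
Monotonicity of the weights gives $\sum_{i>m}W_i\le mH$.

Discard each column that meets a condition in the table below. The second bound follows from (A), and the others follow from Markov's inequality. If $H=0$, the first and third conditions never occur.

| Condition on column $j$ | Fraction at most | Using |
|---|---|---|
| $\sum_{s:\,I_s\text{ misses }j}W_{sm}>H/2$ | $0.04$ | Step 2 |
| a corrupt entry in rows $1,\dots,m$ | $m^{-2}$ | (A) |
| $\sum_{i>m}W_i\psi^-_{ij}>H/2$ | $8m^{-1/2}$ | (11) |
| $\langle g_j,\bar u\rangle>t/8$ | $640/t^2$ | (7) and (C) |
| $\lvert g_j\rvert>10$ | $0.09$ | (C), summed over a basis |

For large $m$, at least $q/2$ columns remain. In a remaining column, the positive terms of $\sum_iW_i\psi_{ij}$ total at least $H/2$, and the negative terms total at most $H/2$ in absolute value. Therefore
$$\sum_iW_i\psi_{ij}\ge0.\tag{12}$$

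**Step 4: the imbalance.** Fix a remaining column $j$, and suppose first that both of its groups have positive weight. Let $u^\pm$ be the weighted means of the $u_i$ over the groups $X_{ij}=\pm1$.

By (12), $\langle g_j,u^+\rangle\ge t/4$. The last two lines of the table then give $|u^+-\bar u|\ge t/80$. Since $\bar u$ lies on the segment between $u^+$ and $u^-$, also $|u^+-u^-|\ge t/80$. By (1),
$$\sum_{l\in B_r}\Delta_{jl}=\frac{\kappa b}2(u_r^+-u_r^-).$$
Applying Cauchy–Schwarz in each block,
$$L_j(Q_W)\ge\frac{\kappa^2b}4|u^+-u^-|^2\ge\frac{bt^2}{102400}.$$
If one group has zero weight, the same lower bound holds, because then $L_j=p-1\ge bk\ge bt^2$.

Summing over the remaining columns gives $L(W)\ge c\,qbt^2\ge c\,p^2\log R/\log n$. ∎

## Appendix E. Proof of Proposition 8

*First bound.* Let $U$ be the uniform distribution and $f=\log(P/U)$. Changing one coordinate changes $f$ by at most $\lambda$. The bounded-differences inequality (McDiarmid, 1989) gives $\mathbb E_Ue^{\pm(f-\mathbb E_Uf)}\le e^{\lambda^2p/8}$. Since $\mathbb E_Ue^f=1$,
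$$\chi(U)=\mathbb E_Ue^{-f}\,\mathbb E_Ue^f\le e^{\lambda^2p/4}.$$

We correct the inverse-probability weights linearly, as in survey calibration (Deville and Särndal, 1992). Let $\Phi(x)$ list the $D\le p^2$ monomials $x_j$ and $x_jx_l$ with $j<l$. Put $w_i=U(X_i)/P(X_i)$ and
$$r=\frac1n\sum_iw_i\Phi(X_i),\qquad A=\frac1n\sum_iw_i\Phi(X_i)\Phi(X_i)^\top.$$
Then $\mathbb Er=0$ and $\mathbb EA=I$, and each entry has variance at most $\chi(U)/n$. By Markov's inequality, outside an event of probability at most $20D^2\chi(U)/n$, we have $\|A-I\|\le1/2$ and $|r|\le1/(4\sqrt D)$. In that case
$$W_i=w_i\big(1-\langle A^{-1}r,\Phi(X_i)\rangle\big)\ge w_i/2>0,\qquad\sum_iW_i\Phi(X_i)=0.$$
The weighted features are centered and uncorrelated, so $L(W)=0$.

*Second bound.* Let $x^*$ be a mode of $P$. At most $p^2$ points lie within Hamming distance two of $x^*$, and each has probability at least $2^{-p}\eta^2$. Since $(1-\pi)^n\le1/(n\pi)$, all of them are observed except with probability at most $p^22^p/(\eta^2n)$.

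Give mass $p^{-2}$ to each point at distance one or two, and the remaining mass $(p-1)/(2p)$ to $x^*$. Each coordinate then differs from $x^*$ with probability $1/p$, and any two coordinates both differ with probability $1/p^2$. The features are pairwise independent and nonconstant, so $L(W)=0$. ∎

## Appendix F. Proof of Proposition 9

Take the plain version of $\nu$ with $\beta=(\log n)/(80a^2p)$, and set $W_i=\nu(X_i)/P(X_i)$. Lemma 2 gives $\chi(\nu)\le\sqrt n$. By (10), the weighted mean of any fixed $[0,1]$-valued function estimates its $\nu$-mean with mean square error at most $8n^{-1/2}$.

Apply this to first and second moments, and bound the error of the covariance matrix in Frobenius norm. This gives
$$\mathbb E\|\operatorname{Cov}_{Q_W}(x)\|\le1/\beta+Cpn^{-1/4}\le Cp/\log n.$$
Let $N$ count the features with $\theta_j(Q_W)<\eta/6$. Since $\theta_j(\nu)\ge\eta/3$, Markov's inequality gives $\mathbb EN\le288p/(\eta^2\sqrt n)$.

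For every other feature, $\operatorname{Var}_{Q_W}(x_j)\ge\eta/3$ and $\tau_j=2\operatorname{Cov}(Y,x_j)/\operatorname{Var}(x_j)$, with moments taken on the weighted sample. Inequality (3) holds on that sample, and $\operatorname{Var}Y\le1/4$. So for all $Y$,
$$\sum_j\tau_j^2\le N+9\eta^{-2}\|\operatorname{Cov}_{Q_W}(x)\|.$$
Taking expectations proves the upper bound.

For the converse, $Y=\mathbf 1\{x_l=1\}$ gives $\tau_j=\Delta_{jl}$. Some $l$ has $\sum_{j\ne l}\Delta_{jl}^2\ge L(W)/p$, and Theorem 1(b) applies. ∎

## Appendix G. Proof of Theorem 10

Write $K=\beta p=(\log n)/8$. All iterates lie in $[-1,1]^p$.

*Termination.* We have $\beta\langle v,x\rangle-\beta|v|^2/2\le\beta|x|^2/2=K/2$. Thus $0\le\hat J\le K/2$ along the run, and there are at most $K/2$ moves. The same inequality gives $W_i\le e^{K/2-\hat J(v)}/n\le n^{-15/16}$. Each round computes and evaluates at most $2p$ means, at cost $O(np)$ each.

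*Balance at termination.* Let $v'=v^{j,\sigma}$, and let $\theta$ be the weight of the corresponding group. Restricting to that group and applying Jensen's inequality,
$$\hat J(v')-\hat J(v)\ge\log\theta+\beta\langle v'-v,v'\rangle-\tfrac\beta2|v'|^2+\tfrac\beta2|v|^2=\log\theta+\tfrac\beta2|v'-v|^2.$$
At termination the left side is less than $1$. By (2),
$$L_j(Q_W)\le\frac2\beta\Big(1+\log\frac1{\theta_j(Q_W)}\Big).\tag{13}$$

*Group weights.* Because $v$ depends on the data, we control the group weights uniformly over $v\in[-1,1]^p$. Fix $j$ and $\sigma$, and define
$$f_v(x)=e^{\beta\langle v,x\rangle}\big(\mathbf 1\{x_j=\sigma\}-\eta/6\big),\qquad G_v=\mathbb E_Pf_v-\frac1n\sum_if_v(X_i).$$
Tilting $P$ by $\beta v$ changes conditional log-odds by at most $1$. The tilted probability of $x_j=\sigma$ is therefore at least $\eta/3$, and $\mathbb E_Pf_v\ge\eta e^{-K}/6$.

We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991). The expected supremum of a centered empirical process is at most twice its Rademacher average, and coordinatewise $\Lambda$-Lipschitz maps increase that average by at most a factor $\Lambda$. The exponential is $e^K$-Lipschitz on $[-K,K]$. Thus, with independent random signs $\epsilon_i$,
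$$\mathbb E\sup_vG_v\le2e^K\beta\,\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_1\le\frac{2Ke^K}{\sqrt n}.$$
Since $\sup_vG_v\ge G_0$ and $\mathbb E|G_0|\le n^{-1/2}$, the positive part of $\sup_vG_v$ has mean at most $(2Ke^K+1)/\sqrt n$. Markov's inequality, applied for both signs $\sigma$, gives
$$\Pr\big(\theta_j(Q_W)<\eta/6\big)\le\frac{12e^K(2Ke^K+1)}{\eta\sqrt n}\le\frac{C\log n}{n^{1/8}}\le\frac C{\log n}.$$
Use $L_j\le p$ on this event and (13) outside it, and sum over $j$. ∎
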